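\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Gen}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{{\bf 1}}

\begin{document}

\title{A Short Proof of Near-Optimality of Threshold Control
for a Two-Timescale SIS Epidemic}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We consider the controlled SIS epidemic of Akhil, Altman and Sundaresan,
in which fast, subcritical, isolated communities are linked by one slow
mobile community. The cost, over a fixed horizon, is the total control
effort minus the final infection level of the mobile community. Their
main theorem states that, for population size $n$ and timescale
parameter $\eps=C/\log n$ with a suitable $C$, a threshold control is
within $O(1/\log n)$ of optimal among policies whose paths have a
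bounded number of discontinuities. We give a short and elementary proof.
An explicit logarithmic corrector compares the finite population directly
with a scalar differential equation, and a change of clock solves the
scalar control problem. No singular perturbation theorem and no minimum
principle is used. The proof gives the error $O(\eps+n^{-1/2})$, with no
relation imposed between $\eps$ and $n$, among all non-anticipative
policies.
\end{abstract}

\section{Introduction}\label{sec:intro}

A campaigner who wants some content to be widely held at a deadline must
decide how much effort to spend and when to spend it. Akhil, Altman and
Sundaresan \cite{AAS} studied this question for a
susceptible-infected-susceptible (SIS) epidemic among $n$ individuals.
Their model has three features.
\begin{itemize}
\item There are $K$ \emph{isolated} communities, which are linked only
through a \emph{mobile} community. Left alone, an isolated community
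cannot sustain the infection.
\item Infection and curing are faster in the isolated communities, by a
factor $1/\eps$.
\item A control $u(t)\in[0,1]$ scales the contact rates of the mobile
community. The campaigner pays $\int_0^T u(t)\,dt$ and earns the
infection level of that community at time $T$.
\end{itemize}
Setting $n=\infty$ and $\eps=0$ gives a scalar \emph{reduced} system. On
it, a \emph{threshold} control, which is $0$ up to some time and $1$
afterwards, is optimal \cite[Thm.~4]{AAS}. The main theorem
\cite[Thm.~5]{AAS} carries this back to the finite population. For
$\eps=C/\log n$ with a suitable $C$, the same control is within
$O(1/\log n)$ of optimal among policies whose paths have at most $B$
discontinuities.

The argument in \cite{AAS} first takes a mean-field limit, at the price
of a factor $e^{O(1/\eps)}$. It then applies the singular perturbation
results of \cite{Kok,LL} between the discontinuities of the control.
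Finally, it solves the scalar problem using Filippov's existence theorem,
Pontryagin's principle, and a Lie bracket whose sign comes from a
concavity computation.

In this paper, we prove both theorems in two steps.
\begin{enumerate}
\item We add to the mobile infection level an explicit function of size
$O(\eps)$. Up to a small error, the drift of the sum is at most that of a
scalar system, whatever the control. This compares the finite population
with the scalar system in a single step, and the comparison is tight for
threshold controls.
\item On the scalar system, we compare an arbitrary control with the
threshold control of the same total effort, at instants when the two have
spent equal effort. One differentiation shows that the threshold control
does at least as well.
\end{enumerate}
Beyond calculus, we use only Gronwall's inequality and the variance
formula for the martingales of a jump process. Under the assumptions of
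\cite{AAS}, we obtain the error $O(\eps+n^{-1/2})$ for every $\eps$ and
$n$, and the bound on the number of discontinuities is not needed.

The main saving comes from asking for less. To show that no policy does
much better than a threshold control, it is enough to bound the infection
level of an arbitrary policy from \emph{above}. A two-sided approximation
by the reduced system, uniform over controls with at most $B$
discontinuities, is stated in \cite[Thm.~2]{AAS}. We do not use it, and
we show in Appendix~\ref{app:two-sided} that this uniformity in fact
fails. The main theorem of \cite{AAS} holds nonetheless, by the proof
given here.

{\it Related works:} The closest work is \cite{AAS}, and we know of no
other proof of its main theorem. We take from it the scalar comparison
system (called the artificial system there), the factorization of the
fast drift, and the observation that the per capita infection rate of the
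scalar system decreases with the infection level. What we need of these
is verified below. Driving the stochastic and deterministic systems by
the same control path is an idea of Gast et al.\ \cite{GGL}, also used in
\cite{AAS}. Removing fast variables by a small correction is the
classical perturbed test function method; see Kushner \cite{Kus} for its
use in control. For uncontrolled chains, Luczak and Norris \cite{LN}
combined a corrector, a martingale estimate and Gronwall's inequality,
and our first step follows their pattern. See also Kang et al.\
\cite{KKP} and Allmeier and Gast \cite{AG}. The point particular to our
problem is that the corrector for $u=1$ is explicit, and that for every
other value of $u$ it leaves a remainder of the right sign. The timing of
a fixed influence budget was studied for a voter model by Kumar et al.\
\cite{KSM}. That oscillating controls can defeat the replacement of fast
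variables by their equilibria is well known; see Gaitsgory \cite{Gai} and
Artstein and Leizarowitz \cite{AL}.

{\it Organization:} The model is in Section~\ref{sec:model}.
Section~\ref{sec:results} states the two steps as theorems and deduces
the main result from them. They are proved in
Sections~\ref{sec:comparison} and~\ref{sec:control}, and
Section~\ref{sec:conclusion} concludes. The appendices are not needed for
the proof. Appendix~\ref{app:sizes} lets the community proportions vary
with $n$, and Appendix~\ref{app:two-sided} explains why the comparison is
one-sided.

\section{Model}\label{sec:model}

Community $0$ is mobile and communities $1,\dots,K$ are isolated.
Community $k$ has $nm_k$ members, where $m_k>0$ and
$\sum_{k=0}^K m_k=1$.\footnote{In \cite{AAS} the proportions tend to
$m_k$, but the theorems start the finite and limiting systems from the
same empirical distribution, which makes them equal to $m_k$. See
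Appendix~\ref{app:sizes} for the case of unequal data.} It has an
internal contact parameter $\gamma_k>0$ and a curing parameter $\mu_k>0$.
For $k\ge1$, the parameter $\nu_k\ge0$ governs its contacts with the
mobile community. We assume throughout that the isolated communities are
subcritical.
\begin{itemize}
\item[({\bf A})] $b_k:=\mu_k-m_k\gamma_k>0$ for $k=1,\dots,K$.
\end{itemize}
This is Assumption (A2) of \cite{AAS} without the case $k=0$.

Let $X_k(t)$ be the number of infected members of community $k$, divided
by $n$. The vector $X(t)$ moves on the points of
$D:=\prod_{k=0}^K[0,m_k]$ whose coordinates are multiples of $1/n$. Its
initial value is deterministic, and we write $a:=X_0(0)$. In state $x$,
under the control value $u\in[0,1]$, coordinate $k$ jumps by $\pm1/n$ at
rate $n\theta_k\lambda_k^\pm(x,u)$. Here $\theta_0=1$, $\theta_k=1/\eps$
for $k\ge1$, and
\begin{align*}
\lambda_0^+(x,u)&=u(m_0-x_0)\Big(\gamma_0x_0+\sum_{k=1}^K\nu_kx_k\Big),\\
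\lambda_k^+(x,u)&=(m_k-x_k)(\gamma_kx_k+\nu_kux_0),\quad k\ge1,\\
\lambda_k^-(x,u)&=\mu_kx_k,\quad k\ge0.
\end{align*}
This is the $(\eps,n)$-system of \cite{AAS}, where our $X_k$ is denoted
$\zeta^n_{2k+1}$. The slow and fast drifts are $f$ and $g_k/\eps$, with
\[
f:=\lambda_0^+-\lambda_0^-,\qquad
g_k:=\lambda_k^+-\lambda_k^-,\quad k\ge1.
\]

Let $\U$ be the set of measurable functions from $[0,T]$ to $[0,1]$. A
policy $\pi$ is \emph{admissible} if its control process $u(\cdot)$ has
paths in $\U$ and is non-anticipative. That is, $u(\cdot)$ is
progressively measurable for a filtration in which the jumps of $X$ have
the intensities above. The cost of $\pi$ is
\[
V^{(\eps,n)}(\pi):=\E\Big[\int_0^Tu(t)\,dt-X_0(T)\Big].
\]
Let $V_\star^{(\eps,n)}$ be its infimum over all admissible policies. Let
$V_{\star,B}^{(\eps,n)}$ be its infimum over those whose paths almost
surely have at most $B$ discontinuities.

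We need one standard fact about jump processes with bounded intensities
(see, e.g., \cite{Bre}). For $\varphi:D\to\mathbb{R}$, let
$\Delta_k^\pm\varphi(x)$ be the change in $\varphi$ when $x_k$ changes by
$\pm1/n$, and put
\[
\Gen\varphi:=\sum_{k,\pm}n\theta_k\lambda_k^\pm\,\Delta_k^\pm\varphi.
\]
Jumps that would leave $D$ have rate zero and are omitted. Under any
admissible policy,
\begin{equation}\label{eqn:dynkin}
M^\varphi(t):=\varphi(X(t))-\varphi(X(0))-\int_0^t\Gen\varphi\,ds
\end{equation}
is a martingale, and
\begin{equation}\label{eqn:variance}
\E\big[M^\varphi(t)^2\big]
=\E\int_0^t\sum_{k,\pm}n\theta_k\lambda_k^\pm\,
(\Delta_k^\pm\varphi)^2\,ds.
\end{equation}
Here and below, a function of $(x,u)$ that appears without arguments in a
time integral is evaluated at $(X(s),u(s))$.

\section{Statements of the Main Results}\label{sec:results}

We first describe the two scalar systems. For $y\ge0$ and $k\ge1$, define
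\begin{align*}
q_k(y)&:=\frac{b_k+\nu_ky+\sqrt{(b_k+\nu_ky)^2+4\gamma_km_k\nu_ky}}{2},\\
p_k(y)&:=m_k\nu_ky/q_k(y).
\end{align*}
By ({\bf A}), $q_k$ is smooth and nondecreasing, and
$q_k(y)\ge b_k+\nu_ky>0$. Hence $0\le p_k<m_k$. Since
$p_kq_k=m_k\nu_ky$ and $q_k-\gamma_kp_k=b_k+\nu_ky$, we have
\begin{align}
g_k(x,u)&=m_k\nu_kux_0-(b_k+\nu_kux_0)x_k-\gamma_kx_k^2\nonumber\\
&=\big(p_k(ux_0)-x_k\big)\big(\gamma_kx_k+q_k(ux_0)\big).
\label{eqn:factor}
\end{align}

The reduced system, or $(0,\infty)$-system, is $\dot x_0=f(x,u)$ subject
to $x\in D$ and $g_k(x,u)=0$ for all $k\ge1$. By \eqref{eqn:factor}, the
constraint means $x_k=p_k(ux_0)$. The slow coordinate therefore solves
\begin{equation}\label{eqn:reduced}
\dot{\bar x}=-\mu_0\bar x+u(m_0-\bar x)
\Big(\gamma_0\bar x+\sum_{k=1}^K\nu_kp_k(u\bar x)\Big).
\end{equation}
The \emph{artificial} system of \cite{AAS} drops the control from the
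argument of $p_k$. It is $\dot y=F(y,u)$, where
\begin{equation}\label{eqn:artificial}
F(y,u):=-\mu_0y+u(m_0-y)\Big(\gamma_0y+\sum_{k=1}^K\nu_kp_k(y)\Big).
\end{equation}
Both right-hand sides are Lipschitz on $[0,m_0]$, uniformly in $u$. They
vanish at $0$ and are negative at $m_0$. So each $u\in\U$ determines
unique solutions $\bar x^u$ and $y^u$ starting from $a$, and these stay
in $[0,m_0]$. The cost on the reduced system is
\[
V^{(0,\infty)}(u):=\int_0^Tu(t)\,dt-\bar x^u(T).
\]
For a random control, the equations are solved path by path and the cost
is averaged.

For $\tau\in[0,T]$, let $u_\tau(t):=\one\{t\ge\tau\}$. We also write
$u_\tau$ for the open-loop policy that applies this threshold control.
The two scalar systems agree when $u\in\{0,1\}$, and so
\[
J(\tau):=V^{(0,\infty)}(u_\tau)=T-\tau-y^{u_\tau}(T).
\]

Our first result compares the finite population with the artificial
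system. Throughout, $\delta:=\eps+n^{-1/2}$.

\begin{theorem}\label{thm:comparison}
Assume ({\bf A}). There is a constant $A$, depending only on $T$ and the
parameters $(m_k,\gamma_k,\mu_k,\nu_k)$, such that the following hold for
every $n$, every $\eps>0$ and every initial state. Under any admissible
policy, with control process $u$,
\begin{equation}\label{eqn:one-sided}
\E\big[X_0(T)-y^u(T)\big]\le A\delta.
\end{equation}
Under any threshold control $u_\tau$,
\begin{equation}\label{eqn:two-sided}
\E\big|X_0(T)-y^{u_\tau}(T)\big|\le A\delta.
\end{equation}
\end{theorem}
\begin{IEEEproof}
This is proved in Section~\ref{sec:comparison}.
\end{IEEEproof}

The second result says that, on both scalar systems, a given amount of
effort is best spent as late as possible. It contains
\cite[Thm.~4]{AAS}.

\begin{theorem}\label{thm:control}
Assume ({\bf A}). If $u\in\U$ and $\tau=T-\int_0^Tu(t)\,dt$, then
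\begin{equation}\label{eqn:late}
\max\{\bar x^u(T),\,y^u(T)\}\le y^{u_\tau}(T).
\end{equation}
Moreover, $J$ attains its minimum on $[0,T]$, and a threshold control is
optimal on the $(0,\infty)$-system if and only if its threshold minimizes
$J$.
\end{theorem}
\begin{IEEEproof}
This is proved in Section~\ref{sec:control}.
\end{IEEEproof}

The main result now follows.

\begin{theorem}\label{thm:main}
Assume ({\bf A}), and let $A$ be as in Theorem~\ref{thm:comparison}. Fix
any $n$, any $\eps>0$ and any initial state. Let $u_{\tau^\star}$ be any
threshold control that is optimal on the $(0,\infty)$-system. Then
\begin{equation}\label{eqn:main}
0\le V^{(\eps,n)}(u_{\tau^\star})-V_\star^{(\eps,n)}
\le 2A\big(\eps+n^{-1/2}\big).
\end{equation}
In particular, if $B\ge1$, $C>0$, $n\ge2$ and $\eps=C/\log n$, then
\begin{equation}\label{eqn:original}
\Big|V_{\star,B}^{(\eps,n)}-V^{(\eps,n)}(u_{\tau^\star})\Big|
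\le\frac{2A(1+C)}{\log n}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
For any admissible $\pi$, with control process $u$,
\begin{align*}
V^{(\eps,n)}(\pi)
&\stackrel{(a)}{\ge}\E\Big[\int_0^Tu\,dt-y^u(T)\Big]-A\delta\\
&\stackrel{(b)}{\ge}\E\Big[J\Big(T-\int_0^Tu\,dt\Big)\Big]-A\delta\\
&\stackrel{(c)}{\ge}J(\tau^\star)-A\delta\\
&\stackrel{(d)}{\ge}V^{(\eps,n)}(u_{\tau^\star})-2A\delta.
\end{align*}
Step (a) is \eqref{eqn:one-sided}, step (b) is \eqref{eqn:late} applied
to each path, step (c) holds because $\tau^\star$ minimizes $J$, and step
(d) is \eqref{eqn:two-sided}. Taking the infimum over $\pi$ gives
\eqref{eqn:main}. A threshold control has at most one discontinuity, so
\[
V_\star^{(\eps,n)}\le V_{\star,B}^{(\eps,n)}
\le V^{(\eps,n)}(u_{\tau^\star}).
\]
Together with $\log n\le\sqrt n$, this gives \eqref{eqn:original}.
\end{IEEEproof}

Inequality \eqref{eqn:original} is the conclusion of \cite[Thm.~5]{AAS}.
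The bound is written there as $3(\bar C+C_1(B)C)/\log n$, with constants
that are asserted to exist. We obtain it for every $C>0$ with
$\bar C=C_1(B)=2A/3$, independently of $B$.

\section{Comparison of the $(\eps,n)$ and Artificial Systems}
\label{sec:comparison}

\subsection{Preliminaries}

Write $\partial_k$ for $\partial/\partial x_k$. Define the corrector
$\psi$, and its derivative $G$ along the fast drift, by
\begin{align*}
\psi(x)&:=(m_0-x_0)\sum_{k=1}^K\frac{\nu_k}{\gamma_k}
\log\big(\gamma_kx_k+q_k(x_0)\big),\\
G(x,u)&:=\sum_{k=1}^Kg_k(x,u)\,\partial_k\psi(x).
\end{align*}
The function $\psi$ is smooth on the compact set $D$ because
$q_k\ge b_k>0$. It does not depend on $n$, $\eps$ or $u$. It is chosen so
that
\[
\partial_k\psi(x)=\frac{\nu_k(m_0-x_0)}{\gamma_kx_k+q_k(x_0)}\ge0,
\quad k\ge1,
\]
cancels the second factor in \eqref{eqn:factor} when $u=1$. Thus
\begin{align*}
u\,G(x,1)&=u(m_0-x_0)\sum_{k=1}^K\nu_k\big(p_k(x_0)-x_k\big)\\
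&=F(x_0,u)-f(x,u).
\end{align*}
Also $G(x,0)\le0$, because $g_k(x,0)=-b_kx_k-\gamma_kx_k^2\le0$. Since
$G$ is affine in $u$, we have $G(x,u)=uG(x,1)+(1-u)G(x,0)$. Therefore, on
$D\times[0,1]$,
\begin{equation}\label{eqn:key}
f(x,u)+G(x,u)\le F(x_0,u),
\end{equation}
with equality when $u=1$. When $u=0$, there is equality without the
correction:
\begin{equation}\label{eqn:off}
f(x,0)=-\mu_0x_0=F(x_0,0).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:comparison}}

Both $X_0$ and $y^u$ lie in $[0,1]$. Taking $A\ge1$, we may therefore
assume $\eps\le1$. Constants in $O(\cdot)$ depend only on $T$ and the
parameters. In particular, they are uniform in the policy and in
$t\in[0,T]$.

(a) \emph{The noise in the slow coordinate is small.} Take
$\varphi(x)=x_0$ in \eqref{eqn:dynkin}, to get the martingale
\[
M(t)=X_0(t)-a-\int_0^tf\,ds.
\]
Only $k=0$ contributes to \eqref{eqn:variance}. Hence
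$\E[M(t)^2]=O(1/n)$, and so $\E|M(t)|=O(\delta)$.

(b) \emph{The time integral of $G$ is small.} By Taylor's formula,
$\Delta_k^\pm\psi=\pm n^{-1}\partial_k\psi+O(n^{-2})$. It follows that
\[
\eps\Gen\psi=G+\eps f\,\partial_0\psi+O(1/n)=G+O(\delta).
\]
Take $\varphi=\psi$ in \eqref{eqn:dynkin} and multiply by $\eps$. As
$\psi$ is bounded, we get
\[
\int_0^tG\,ds=-\eps M^\psi(t)+O(\delta).
\]
By \eqref{eqn:variance},
$\E[(\eps M^\psi(t))^2]=O(\eps^2\cdot n\eps^{-1}\cdot n^{-2})=O(1/n)$.
Hence $\E\big|\int_0^tG\,ds\big|=O(\delta)$.

(c) \emph{Comparison.} To prove \eqref{eqn:one-sided}, set $r=0$. To
prove \eqref{eqn:two-sided}, set $r=\tau$. In either case, define
\[
w(t):=M(t)-\int_0^t\one\{s\ge r\}\,G\,ds,\qquad
z:=X_0-y^u-w.
\]
By (a) and (b), $\E|w(t)|=O(\delta)$. By the definition of $M$,
\[
z(t)=\int_0^t\big(f+\one\{s\ge r\}\,G-F(y^u(s),u(s))\big)\,ds.
\]
So $z$ is Lipschitz and $z(0)=0$. By \eqref{eqn:key} and
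\eqref{eqn:off}, for almost every $t$,
\begin{equation}\label{eqn:z}
\dot z\le F(X_0,u)-F(y^u,u),
\end{equation}
with equality when $u=u_\tau$ and $r=\tau$.

Let $L$ be a Lipschitz constant for $F(\cdot,u)$ on $[0,m_0]$, valid for
all $u$. The right-hand side of \eqref{eqn:z} is at most $L|z|+L|w|$ in
absolute value. The function $z^+:=\max\{z,0\}$ has derivative
$\one\{z>0\}\dot z$ almost everywhere, and this is at most $Lz^++L|w|$.
Gronwall's inequality gives
\[
z^+(T)\le Le^{LT}\int_0^T|w(t)|\,dt.
\]
Thus $\E[z^+(T)]=O(\delta)$. Since $X_0-y^u=z+w$, this proves
\eqref{eqn:one-sided}. When \eqref{eqn:z} is an equality, the same
argument also applies to $-z$. Then $\E|z(T)|=O(\delta)$, which proves
\eqref{eqn:two-sided}.\hfill\IEEEQEDclosed

\section{Optimal Control of the Scalar Systems}\label{sec:control}

\emph{Proof of Theorem~\ref{thm:control}:} By the definition of $p_k$, we
can write $F(y,u)=y\,(u\,h(y)-\mu_0)$, where
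\[
h(y):=(m_0-y)\Big(\gamma_0+\sum_{k=1}^K\frac{m_k\nu_k^2}{q_k(y)}\Big).
\]
On $[0,m_0]$ both factors are nonnegative and nonincreasing, so $h$ is
nonincreasing.

Fix $u\in\U$. Let $\tau=T-\int_0^Tu\,dt$ and $v:=y^{u_\tau}$, and let $y$
stand for either $y^u$ or $\bar x^u$. In both cases $\dot y\le F(y,u)$.
For $\bar x^u$ this is \eqref{eqn:key}, because $G=0$ when all the $g_k$
vanish. If $a=0$, then $y\equiv v\equiv0$, and \eqref{eqn:late} holds. So
let $a>0$. Then $y$ and $v$ are at least $ae^{-\mu_0T}>0$. Moreover,
$v(\tau)=ae^{-\mu_0\tau}$, and $\dot v=v\,(h(v)-\mu_0)$ on $[\tau,T]$.

The threshold control matches the effort spent by $u$ on $[0,t]$ at the
time
\[
\sigma(t):=\tau+\int_0^tu\,ds=T-\int_t^Tu\,ds\;\in[\tau,T].
\]
The second expression shows that $\sigma(t)\ge t$ and $\sigma(T)=T$.
Consider the Lipschitz function
\[
\rho(t):=\log y(t)-\log v(\sigma(t))-\mu_0\big(\sigma(t)-t\big).
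\]
We have $\rho(0)=0$ and, for almost every $t$,
\begin{align*}
\dot\rho&\le\big(uh(y)-\mu_0\big)-u\big(h(v(\sigma))-\mu_0\big)
-\mu_0(u-1)\\
&=u\,\big(h(y)-h(v(\sigma))\big).
\end{align*}
Wherever $\rho>0$, we have $y>v(\sigma)$ because $\sigma(t)\ge t$, and
hence $\dot\rho\le0$. So $\rho^+$ is nonincreasing, and $\rho(T)\le0$.
This says that $y(T)\le v(T)$, which is \eqref{eqn:late}.

Finally, let $\Phi$ be the flow of $\dot y=F(y,1)$. Then
$J(\tau)=T-\tau-\Phi_{T-\tau}(ae^{-\mu_0\tau})$ is continuous, so it
attains its minimum. By \eqref{eqn:late}, every $u\in\U$ satisfies
\[
V^{(0,\infty)}(u)\ge J\Big(T-\int_0^Tu\,dt\Big)\ge\min_{[0,T]}J.
\]
Averaging extends this lower bound to random controls. A threshold
control attains it exactly when its threshold minimizes
$J$.\hfill\IEEEQEDclosed

\section{Conclusion}\label{sec:conclusion}

For subcritical isolated communities and the linear cost of \cite{AAS}
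over a fixed horizon, an optimal threshold control of the reduced system
is within $O(\eps+n^{-1/2})$ of optimal on the finite population. The
proof rests on two signs.
\begin{itemize}
\item With the control off, the drift in each isolated community is
nonpositive. This lets the corrector for $u=1$ serve for all controls.
\item The per capita infection rate $h$ is nonincreasing. This makes late
effort at least as good as early effort.
\end{itemize}
Both signs suit the goal of \emph{spreading} the infection. We make no
claim for the containment problem, which would need a lower bound on the
infection level under arbitrary controls. Nor do we claim that the rate
$\eps+n^{-1/2}$ is the best possible.

\appendices

\section{Proportions and initial levels that vary with $n$}
\label{app:sizes}

Suppose that $\tau^\star$ is computed from the data $(m,a)$, while the
finite population has data $(m',a')$. Let $m'$ lie in a fixed compact
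convex neighborhood $N$ of $m$ on which all proportions are positive and
({\bf A}) holds. Put $\eta:=\|m'-m\|+|a'-a|$. Then \eqref{eqn:main} holds
with $O(\eps+n^{-1/2}+\eta)$ on the right, the constant now depending
also on $N$.

To see this, note that $A$ depends only on $T$, $K$, $L$, and bounds on
the $\lambda_k^\pm$, on $\psi$, and on the first two derivatives of
$\psi$. It can therefore be chosen uniformly over $N$. Next, $F$ is
Lipschitz in $(y,m)$ on $[0,1]\times N$, uniformly in $u$. By Gronwall's
inequality, the threshold cost $\tilde J$ for the data $(m',a')$
satisfies $\sup_\tau|\tilde J(\tau)-J(\tau)|=O(\eta)$. Hence
$\min\tilde J\ge\tilde J(\tau^\star)-O(\eta)$. Now repeat the proof of
Theorem~\ref{thm:main} with $\tilde J$ in place of $J$, and use this
inequality in step (c).

\section{Failure of a uniform two-sided approximation}
\label{app:two-sided}

Let $x^{\eps,u}$ solve the fluid equations $\dot x_0=f(x,u)$ and
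$\eps\dot x_k=g_k(x,u)$, $k\ge1$, which leave $D$ invariant. Write
$\|\cdot\|_T$ for the supremum norm on $[0,T]$. The trajectory estimate
in \cite[Thm.~2]{AAS} is $\|x_0^{\eps,u}-\bar x^u\|_T\le C_1(B)\eps$, for
all controls with at most $B$ discontinuities. However, a continuous
control can oscillate faster than the isolated communities relax.

\begin{prop}
Assume ({\bf A}), $0<a<m_0$, and $\nu_k>0$ for some $k$. Start the fluid
equations from $x_0(0)=a$ and $x_k(0)=p_k(a/2)$, $k\ge1$. There is no
constant $C_1$ such that $\|x_0^{\eps,u}-\bar x^u\|_T\le C_1\eps$ for all
small $\eps$ and all continuous $u\in\U$ with $u(0)=1/2$.
\end{prop}
\begin{IEEEproof}
Let $\tilde u\equiv1/2$. Take a square wave of period $1/j$ that spends
equal times at $0$ and $1$. Modify it on a set of measure at most $1/j$
to obtain a continuous $u_j\in\U$ with $u_j(0)=1/2$.

Suppose that $H_0$ and $H_1$ are bounded and Lipschitz, and that
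\[
\dot\xi_j=H_0(\xi_j)+u_jH_1(\xi_j)+d_j,\qquad
\dot\xi=H_0(\xi)+\tilde uH_1(\xi),
\]
with $\xi_j(0)=\xi(0)$ and $\int_0^T|d_j|\,dt\to0$. Gronwall's inequality
bounds $\|\xi_j-\xi\|_T$ by a constant times
\[
\int_0^T|d_j|\,dt+\sup_{t\le T}
\Big|\int_0^t(u_j-\tilde u)H_1(\xi)\,ds\Big|.
\]
This tends to zero, since $H_1(\xi(\cdot))$ is uniformly continuous.

The fluid equations are affine in $u$. So, for fixed $\eps$, we get
$x^{\eps,u_j}\to x^{\eps,\tilde u}$ uniformly. The right-hand side of
\eqref{eqn:reduced} is bounded, and it equals $F$ wherever
$u_j\in\{0,1\}$. Since $F$ is affine in $u$, we also get
$\bar x^{u_j}\to y^{\tilde u}$ uniformly.

If $C_1$ existed, applying the bound to $u_j$ and to $\tilde u$ would
give $\|y^{\tilde u}-\bar x^{\tilde u}\|_T\le2C_1\eps$ for all small
$\eps$. Then $y^{\tilde u}=\bar x^{\tilde u}$. But the derivatives of
these two functions at $t=0$ differ by
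\[
\frac{m_0-a}{2}\sum_{k=1}^K\nu_k\big(p_k(a)-p_k(a/2)\big).
\]
The formula for $q_k$ shows that $q_k(y)/y$ is strictly decreasing, so
$p_k$ is strictly increasing when $\nu_k>0$. The difference is therefore
positive, a contradiction.
\end{IEEEproof}

\begin{thebibliography}{12}

\bibitem{AAS}
P.~T. Akhil, E.~Altman, and R.~Sundaresan, ``A mean-field approach for
controlling singularly perturbed multi-population SIS epidemics,''
arXiv:1902.05713, 2019.

\bibitem{Kok}
P.~V. Kokotovi\'c, ``Applications of singular perturbation techniques to
control problems,'' \emph{SIAM Review}, vol.~26, no.~4, pp. 501--550,
1984.

\bibitem{LL}
J.~Levin and N.~Levinson, ``Singular perturbations of non-linear systems
of differential equations and an associated boundary layer equation,''
\emph{Journal of Rational Mechanics and Analysis}, vol.~3, pp. 247--270,
1954.

\bibitem{GGL}
N.~Gast, B.~Gaujal, and J.-Y. Le~Boudec, ``Mean field for Markov decision
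processes: from discrete to continuous optimization,'' \emph{IEEE
Transactions on Automatic Control}, vol.~57, no.~9, pp. 2266--2280, 2012.

\bibitem{Kus}
H.~J. Kushner, \emph{Weak Convergence Methods and Singularly Perturbed
Stochastic Control and Filtering Problems}. Boston: Birkh\"auser, 1990.

\bibitem{LN}
M.~J. Luczak and J.~R. Norris, ``Averaging over fast variables in the
fluid limit for Markov chains: Application to the supermarket model with
memory,'' \emph{Annals of Applied Probability}, vol.~23, no.~3,
pp. 957--986, 2013.

\bibitem{KKP}
H.-W. Kang, T.~G. Kurtz, and L.~Popovic, ``Central limit theorems and
diffusion approximations for multiscale Markov chain models,''
\emph{Annals of Applied Probability}, vol.~24, no.~2, pp. 721--759, 2014.

\bibitem{AG}
S.~Allmeier and N.~Gast, ``Bias and refinement of multiscale mean field
models,'' arXiv:2211.11382, 2022.

\bibitem{KSM}
B.~Kumar, N.~Sahasrabudhe, and S.~Moharir, ``On influencing opinion
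dynamics over finite time horizons,'' in \emph{Mathematical Theory of
Networks and Systems}, 2018.

\bibitem{Gai}
V.~Gaitsgory, ``Suboptimal control of singularly perturbed systems and
periodic optimization,'' \emph{IEEE Transactions on Automatic Control},
vol.~38, no.~6, pp. 888--903, 1993.

\bibitem{AL}
Z.~Artstein and A.~Leizarowitz, ``Singularly perturbed control systems
with one-dimensional fast dynamics,'' \emph{SIAM Journal on Control and
Optimization}, vol.~41, pp. 641--658, 2002.

\bibitem{Bre}
P.~Br\'emaud, \emph{Point Processes and Queues: Martingale Dynamics}.
New York: Springer, 1981.

\end{thebibliography}

\end{document}
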